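\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

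\title{Level-Uniform Limit Theory for Online Expectile Estimation\\ under Short and Long Range Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk applications use expectiles at levels $\tau$ close to $0$ or $1$, whereas the limit theory for their online estimation from dependent data treats a fixed level. We prove limit theorems for the last iterate of stochastic gradient descent with constant learning rate $\gamma\downarrow0$ that hold uniformly over $\tau\in(0,1)$, with no relation between $\tau$ and $\gamma$. They rest on a reduction of the iterate to a linear filter of the scores, which needs neither a density nor a second moment. Under short memory and regular tails, the Gaussian approximation is uniform in the level. For long-memory linear processes with coefficients of order $j^{-\beta}$, it is uniform when the innovations are Gaussian or have tail index $\alpha>2/\beta$. This threshold is sharp: for $2<\alpha<2/\beta$, the limit at very extreme levels is $\alpha\beta$-stable. For nonlinear functions of long-memory Gaussian processes, the limit is the sum of a multiple Wiener--It\^o integral and an independent normal variable, with level-dependent weights. At a fixed level, the results remove the density and sixth-moment assumptions of Lee, Zummo and Wu and give the exact burn-in constant.
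\end{abstract}

\section{Introduction}

The $\tau$-expectile of \citet{NP} is the point at which the expected deviations above and below, weighted by $\tau$ and $1-\tau$, balance. As a risk measure it is evaluated far in the tail. Batch estimators at levels tending to one have been studied for independent data \citep{DGS} and for $\beta$-mixing data \citep{DPS}.

For streaming data, \citet{LZW} recently found the limit law of the last iterate of constant-step stochastic gradient descent (SGD) at a fixed level. The limit is Gaussian for short-memory Bernoulli shifts with a bounded conditional density. It is also Gaussian for long-memory linear processes whose innovations have six moments and a bounded continuous density. They leave open the joint limit $\tau\uparrow1$, $\gamma\downarrow0$, in which their localization bound grows like $(1-\tau)^{-3/2}$, and the case of nonlinear long memory.

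This paper treats both problems, and asks how extreme the level may be for a given learning rate. Under natural conditions there is no restriction. Informally, the recursion remembers about $1/(\gamma A)$ observations, where $A$ is the population curvature. In the tail, $A$ is comparable to the probability of exceeding the expectile. The recursion therefore uses about $1/\gamma$ exceedances at every level.

\paragraph{Related work.}
\emph{Constant-step stochastic approximation.}
Small-step limits of the stationary law go back to \citet{Pflug}. \citet{Wang} give quantitative Gaussian approximations, and \citet{ZX} obtain the optimal Wasserstein rate under Markovian multiplicative noise, as well as limits for nondifferentiable mean operators. In these works the mean operator is fixed as the step size decreases, and the noise has short memory. \citet{Chandak} prove finite-time bounds under heavy-tailed or long-range dependent noise, and \citet{LLW} study quantile SGD under dependence.

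\emph{Dependent data.}
Limits of long-memory functionals are due to \citet{DM}, \citet{Taqqu} and \citet{HH}. Several phenomena found below for SGD have precedents for partial sums. \citet{KS} show that a high threshold can remove the effect of long memory in stochastic volatility models. \citet{SOS} prove a reduction principle for exceedances of long-memory linear processes, under a growth restriction on the threshold. \citet{Surgailis} finds $\alpha\beta$-stable limits for fixed bounded functionals of Appell rank two or three. \citet{SH} use hypercontractivity to obtain limits that mix a Hermite process with a L\'evy process.

\paragraph{Our contributions.}
\begin{enumerate}
\item We reduce the last iterate to a linear filter of the scores, for stationary integrable data and arbitrary level sequences (Theorem~\ref{thm:red}). The burn-in is governed by $A$ rather than by $\min(\tau,1-\tau)$, and this constant is exact.
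\item Under short memory, we prove a central limit theorem that is uniform in the level (Theorem~\ref{thm:short}). For a single level it needs only Hannan's condition and the absence of an atom at the expectile.
\item For long-memory linear processes, two moments suffice at a fixed level. The Gaussian approximation extends to all levels for Gaussian innovations and for tail index $\alpha>2/\beta$ (Theorem~\ref{thm:linear}). It fails for $2<\alpha<2/\beta$ (Theorem~\ref{thm:stable}).
\item For functions of long-memory Gaussian processes, we find the limit at fixed levels, at extreme levels, and in the transition between them (Theorem~\ref{thm:nonlinear}).
\end{enumerate}

\paragraph{Notation.}
We write $\|\cdot\|_p$ for the $L^p$ norm, $x^\pm=\max(\pm x,0)$, and $\Rightarrow$ for weak convergence. Constants in $\lesssim$ and $\asymp$, and those denoted by $C$, may depend on the law of the data and on the set of levels considered. They never depend on $\tau$, $\gamma$ or time.

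\section{Expectile SGD under Dependence}\label{sec:sgd}

Let $(X_t)_{t\in\mathbb Z}$ be stationary, with $X_0$ integrable and nondegenerate.

\subsection{Expectile target and SGD recursion}

For $\tau\in(0,1)$ put $g(u)=(\tau\1(u\le0)+(1-\tau)\1(u>0))u$ and $\underline\tau=\min(\tau,1-\tau)$. The expectile $\theta_\tau^*$ is the unique root of $\E g(\theta-X_0)=0$. For $0<\gamma\le1$ the recursion is
\[
\theta_t=\theta_{t-1}-\gamma g(\theta_{t-1}-X_t).
\]
Each update map is nondecreasing and $(1-\gamma\underline\tau)$-Lipschitz. As $m\to\infty$, the iterates started from any constant at time $-m$ converge almost surely to a stationary solution $\theta_t^\circ$ \citep[Proposition~2.1]{LZW}.

\subsection{Recentering and limiting parameters}

Put $U_t=X_t-\theta_\tau^*$, $e_t=\theta_t-\theta_\tau^*$ and $e_t^\circ=\theta_t^\circ-\theta_\tau^*$. Let the slope $a_t$ equal $\tau$, $1/2$ or $1-\tau$ according as $U_t$ is positive, zero or negative. Define
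\[
\xi_t=-g(-U_t)=a_tU_t,\qquad A=\E a_0,\qquad h=\gamma A,\qquad q=1-h,\qquad N=\lceil1/h\rceil .
\]
The scores $\xi_t$ are centered. Their partial sums and their linear filter are
\[
S_n=\sum_{t=1}^n\xi_t,\qquad S_n^*=\max_{j\le n}|S_j|,\qquad L_t=\gamma\sum_{j\ge0}q^j\xi_{t-j}.
\]
All of these depend on $\tau$. Limits are taken along an arbitrary sequence of pairs $(\gamma,\tau)$ with $\gamma\to0$.

\subsection{Localization and reduction to a linear filter}

The first bound has no constant that depends on the level.

\begin{lemma}[Level-free localization]\label{lem:loc}
For all $\tau\in(0,1)$, $\gamma\in(0,1]$ and $y>0$,
\[
\Prob(|e_0^\circ|>2y)\le\frac{4\gamma}{y}\E S_N^*+2\gamma\,\E\Big|\sum_{t=1}^N(a_t-A)\Big|+\frac4A\Prob(|U_0|\le y).
\]
\end{lemma}

\begin{theorem}[Reduction]\label{thm:red}
Suppose that $s=s(\gamma,\tau)>0$ and integers $k=k(\gamma,\tau)\ge1$ satisfy $kh\to0$ and
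\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item $\gamma\E S_N^*=O(s)$ and $\gamma\E S_k^*=o(s)$;
\item $\E|k^{-1}\sum_{t=1}^ka_t-A|=o(A)$;
\item $\Prob(|U_0|\le Ms)=o(A)$ for every fixed $M$.
\end{enumerate}
Then $e_0^\circ=O_P(s)$ and $e_0^\circ=L_0+o_P(s)$.
\end{theorem}

We say that $n=n(\gamma,\tau)$ is a \emph{burn-in for the scale $s$} if
\begin{equation}\label{eq:burn}
n\gamma A\to\infty\quad\text{and}\quad n\gamma A\ge\nu\log^+\big(|\theta_0-\theta_\tau^*|/s\big)\quad\text{for some fixed }\nu>1 .
\end{equation}

\begin{proposition}[Burn-in]\label{prop:burn}
Assume (R1)--(R3), fix $\theta_0\in\R$, and suppose that either
\begin{enumerate}[label=(\roman*)]
\item $(2\tau-1)(\theta_0-\theta_\tau^*)\le0$; or
\item $\underline\tau$ is bounded away from zero, $s\to0$, and $\Prob(|U_0|\le\eta)\to0$ for every sequence $\eta\to0$.
\end{enumerate}
Then \eqref{eq:burn} implies $\theta_n-\theta_\tau^*=L_n+o_P(s)$. Conversely, suppose (ii) holds with $\tau$ fixed and $\theta_0\ne\theta_\tau^*$. If $n\gamma\to\infty$ and $n\gamma A\le\nu\log(1/s)$ for some $\nu<1$, then $|\theta_n-\theta_\tau^*|/s\to\infty$ in probability.
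\end{proposition}

\begin{corollary}[Ergodic data]\label{cor:erg}
Fix $\tau$ and $\theta_0$. Let $(X_t)$ be ergodic with $\Prob(X_0=\theta_\tau^*)=0$. If $s\to0$, $s/\gamma\to\infty$ and $\gamma\E S_N^*=O(s)$, then \eqref{eq:burn} implies $\theta_n-\theta_\tau^*=L_n+o_P(s)$.
\end{corollary}

At a fixed level, the iterate and the filter thus have the same limit laws on any such scale, whatever the form of the dependence.

\begin{remark}[Burn-in]
At a fixed level, contraction shows that \eqref{eq:burn} may also be replaced by $(1-\gamma\underline\tau)^n=o(s)$, as in \citet{LZW}. For a Gaussian marginal and $\tau=0.9$ we have $A\approx0.256$ and $\underline\tau=0.1$, so \eqref{eq:burn} asks for about $40\%$ as many steps.
\end{remark}

\subsection{Tail regularity}

When $X_0\in L^2$, put
\[
\sigma=\|\xi_0\|_2,\qquad b=\sigma/\sqrt A,\qquad s_1=b\sqrt{\gamma/2}.
\]
For a regular tail, $b$ has the order of a typical excess over the expectile. Let $\T\subset(0,1)$ be a set of levels.

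\begin{assumption}[Tail regularity]\label{ass:tail}
$X_0\in L^2$, and
\[
\text{(T1)}\ \ \lim_{M\to\infty}\sup_{\tau\in\T}\frac{\E[\xi_0^2\1(|\xi_0|>Mb)]}{\sigma^2}=0,\qquad
\text{(T2)}\ \ \lim_{\eta\downarrow0}\sup_{\tau\in\T}\frac{\Prob(|U_0|\le\eta b)}{A}=0 .
\]
\end{assumption}

\begin{lemma}\label{lem:tail}
Let $X_0\in L^2$. Assumption~\ref{ass:tail} holds if $\T$ is compact and no $\theta_\tau^*$, $\tau\in\T$, is an atom of $X_0$. It holds with $\T=(0,1)$ if $X_0$ has no atoms and both $X_0$ and $-X_0$ lie in max-domains of attraction with extreme value index below $1/2$. In the latter case $\sigma\gtrsim A^K$ for some $K$.
\end{lemma}

The second case includes the normal, lognormal, gamma and beta laws, and Student laws with more than two degrees of freedom.

In the rest of the paper, $\tau$ varies arbitrarily in $\T$ as $\gamma\downarrow0$, and $\theta_0$ is fixed. If $\T$ accumulates at $0$ or $1$, we require $\Prob(X_0<\theta_0)\Prob(X_0>\theta_0)>0$. Since the levels are arbitrary, convergence to a continuous law is equivalent to convergence in Kolmogorov distance uniformly over $\T$. The proofs for this section are in Appendix~\ref{app:A}.

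\section{Short-Memory Processes}

From now on $X_t$ is a Bernoulli shift, that is, a fixed measurable function of i.i.d.\ innovations $(\varepsilon_t,\varepsilon_{t-1},\ldots)$. Let $\F_t$ be the $\sigma$-field they generate, and put $P_t=\E[\,\cdot\mid\F_t]-\E[\,\cdot\mid\F_{t-1}]$. We write $X_t^\dagger$, $\xi_t^\dagger$, and so on, for the variables obtained when $(\varepsilon_j)_{j\le0}$ is replaced by an independent copy.

\subsection{Short-memory condition}

\begin{assumption}[Short-range dependence]\label{ass:short}
\[
\text{(S1)}\ \ \sum_{t\ge0}\sup_{\tau\in\T}\frac{\|P_0\xi_t\|_2}{\sigma}<\infty,\qquad
\text{(S2)}\ \ \lim_{M\to\infty}\sup_{\tau\in\T}\sup_{t\ge M/A}\frac{\|\xi_t-\xi_t^\dagger\|_2}{\sigma}=0 .
\]
\end{assumption}

Under (S1), the long-run variance $\Omega_\tau=\sum_{j\in\mathbb Z}\Cov(\xi_0,\xi_j)$ converges absolutely and is $O(\sigma^2)$. For a single level, (S1) is the condition of \citet{Hannan}. For compact $\T$, it follows from summability of the physical dependence coefficients of $X$, because $g$ is Lipschitz \citep[Theorem~1]{Wu}. For compact $\T$, (S2) is automatic, since $\|X_t-X_t^\dagger\|_2\to0$ by martingale convergence. Section~\ref{sec:ex} verifies both conditions on $\T=(0,1)$ in standard models.

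\subsection{Level-uniform central limit theorem}

\begin{theorem}[Short-memory last-iterate limit]\label{thm:short}
Suppose Assumptions~\ref{ass:tail} and~\ref{ass:short} hold, and let $n$ be a burn-in for $s_1$. If $\Omega_\tau/\sigma^2\to\chi$, then $(\theta_n-\theta_\tau^*)/s_1\Rightarrow\N(0,\chi)$, and $\chi\ge1$ whenever $A\to0$. In particular, if $\inf_{\T}\Omega_\tau/\sigma^2>0$, then
\[
\frac{\theta_n-\theta_\tau^*}{\sqrt{\gamma\Omega_\tau/(2A)}}\Rightarrow\N(0,1)\qquad\text{uniformly over }\tau\in\T .
\]
\end{theorem}

The case $\T=\{\tau\}$ contains Theorem~3.1 of \citet{LZW}. Their conditional anti-concentration assumption is replaced by $\Prob(X_0=\theta_\tau^*)=0$, so discrete data are allowed.

\section{Long-Memory Processes}

\subsection{Long-memory model}

\begin{assumption}[Long memory]\label{ass:long}
$Z_t=\sum_{j\ge0}c_j\varepsilon_{t-j}$, where $\E\varepsilon_0=0$, $\E\varepsilon_0^2=1$, and $c_j\sim j^{-\beta}\ell(j)$ with $1/2<\beta<1$ and $\ell$ positive and slowly varying.
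\end{assumption}

We say that the innovations have \emph{tail index $\alpha$} if $\Prob(|\varepsilon_0|>x)$ is regularly varying with index $-\alpha$ and $\Prob(\varepsilon_0>x)/\Prob(|\varepsilon_0|>x)$ has a limit in $(0,1)$. Put $\varsigma(h)=h^{\beta-1/2}\ell(1/h)$. Let $I_r$ be the $r$-fold Wiener--It\^o integral with respect to a Brownian motion $\B$ on $\R_+$. For $r(2\beta-1)<1$, define
\[
\Y_r=I_r(\varphi),\qquad\varphi(x_1,\ldots,x_r)=\int_0^{\min_ix_i}e^{-v}\prod_{i=1}^r(x_i-v)^{-\beta}\,dv .
\]
With $\mathrm B$ the beta function, the isometry gives $\Var\Y_r=r!\,\mathrm B(1-\beta,2\beta-1)^r\,\Gamma(1-r(2\beta-1))$. The variable $\Y_r$ is Gaussian only for $r=1$.

\subsection{Linear processes}

One normalization serves at all levels:
\begin{equation}\label{eq:s}
s^2=\Var L_0=\frac{\gamma}{A(2-h)}\sum_{j\in\mathbb Z}q^{|j|}\Cov(\xi_0,\xi_j).
\end{equation}

\begin{theorem}[Long-memory last-iterate limit]\label{thm:linear}
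Let $X_t=Z_t$ satisfy Assumption~\ref{ass:long}, and suppose one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\T$ is a compact subset of $(0,1)$;
\item $\T=(0,1)$ and the innovations are Gaussian;
\item $\T=(0,1)$ and the innovations have tail index $\alpha>2/\beta$.
\end{enumerate}
Let $n$ be a burn-in for the scale \eqref{eq:s}. Then, uniformly over $\tau\in\T$,
\[
\frac{\theta_n-\theta_\tau^*}{s}\Rightarrow\N(0,1),\qquad s^2\asymp s_1^2+\varsigma(\gamma A)^2 .
\]
Moreover, $s^2\sim\varsigma(\gamma A)^2\Var\Y_1$ in case (a), and $s^2\sim s_1^2+\varsigma(\gamma A)^2\Var\Y_1$ in case (b).
\end{theorem}

Case (a) contains Theorem~4.1 of \citet{LZW}, with two moments in place of six and no density. Case (c) covers every $\alpha\ge4$. Its threshold cannot be lowered.

\begin{theorem}[Stable limit]\label{thm:stable}
Let $X_t=Z_t$ satisfy Assumption~\ref{ass:long} with $\ell$ constant, and let the innovations have tail index $\alpha\in(2,2/\beta)$. Put $s=\theta_\tau^*\gamma^{1-1/(\alpha\beta)}$. There is a function $\tau_0(\gamma)<1$ such that, if $\tau\ge\tau_0(\gamma)$ and $n$ is a burn-in for $s$, then $(\theta_n-\theta_\tau^*)/s$ converges to a nondegenerate centered $\alpha\beta$-stable law that is totally skewed to the right.
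\end{theorem}

The same finite-variance data therefore give a Gaussian limit at each fixed level and an infinite-variance limit at very extreme levels. The cause is the mechanism identified by \citet{Surgailis}: one large innovation produces a long run of exceedances.

\subsection{Nonlinear processes}

Let the innovations be Gaussian, let $\sum_jc_j^2=1$, and let $X_t=G(Z_t)$ with $G$ measurable. Expand the score in monic Hermite polynomials, $\xi_t=\sum_{k\ge1}J_k\He_k(Z_t)$. We say that the score has \emph{rank $r$ on $\T$} if
\begin{equation}\label{eq:rank}
J_1=\cdots=J_{r-1}=0\quad\text{and}\quad|J_r|\gtrsim\|\xi_0\|_1\qquad\text{for }\tau\in\T .
\end{equation}
For a single level this is the usual Hermite rank. The rank is $1$ on all of $(0,1)$ if $G$ is monotone, and it is $2$ if $G(z)$ is a monotone function of $|z|$ (Appendix~\ref{app:nonlinear}).

\begin{theorem}[Nonlinear long memory]\label{thm:nonlinear}
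In this setting, suppose Assumptions~\ref{ass:tail} and~\ref{ass:long} and condition \eqref{eq:rank} hold. If $r(2\beta-1)>1$, the conclusions of Theorem~\ref{thm:short} hold. If $r(2\beta-1)<1$, put
\[
s_2=\frac{J_r}{A}\,\varsigma(\gamma A)^r,\qquad s^2=s_1^2+s_2^2,
\]
and let $n$ be a burn-in for $s$. Whenever $(s_1,s_2)/s\to(x_1,x_2)$,
\[
\frac{\theta_n-\theta_\tau^*}{s}\Rightarrow x_1W+x_2\Y_r,
\]
where $W\sim\N(0,1)$ is independent of $\Y_r$.
\end{theorem}

The proof shows that $Ab\lesssim|J_r|\le C_\epsilon A^{1-\epsilon}b$ for every $\epsilon>0$. This locates the transition. If $A=\gamma^{\kappa+o(1)}$, the limit is $\pm\Y_r$ when $(1+\kappa)r(2\beta-1)<1$, which includes every fixed level. When $(1+\kappa)r(2\beta-1)>1$, the limit and the normalization are those for independent data. The proofs for this section are in Appendix~\ref{app:C}.

\section{Examples}\label{sec:ex}

The uniform theorems apply to all four models simulated by \citet{LZW}.

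\begin{proposition}\label{prop:ex}
Let the innovations be standard normal. Assumptions~\ref{ass:tail} and~\ref{ass:short} hold with $\T=(0,1)$ for
\begin{enumerate}[label=(\roman*)]
\item $X_t=\varrho X_{t-1}+\varepsilon_t$ and $X_t=\varrho|X_{t-1}|+\varepsilon_t$, where $|\varrho|<1$;
\item $X_t=\Sigma_t\varepsilon_t$ with $\Sigma_t^2=\omega+\alpha_1X_{t-1}^2+\beta_1\Sigma_{t-1}^2$, where $\omega,\alpha_1>0$, $\beta_1\ge0$ and $\alpha_1+\beta_1<1$.
\end{enumerate}
\end{proposition}

The fourth model, Gaussian ARFIMA$(0,1/4,0)$, falls under Theorem~\ref{thm:linear}(b) with $\beta=3/4$. Take $1-\tau=\gamma^\kappa$. By Mills' ratio, $A=\gamma^{\kappa+o(1)}$ and $b=\gamma^{o(1)}$. For $\kappa<1$, long memory dominates and the error has order $\gamma^{(1+\kappa)/4+o(1)}$. For $\kappa>1$, long memory has no first-order effect.

\section{Conclusion}

Under the conditions above, the last-iterate limit theory for expectile SGD holds with no relation between the level and the learning rate. Under long memory, the level decides whether the error comes from the slow component of the data or from individual clusters of exceedances.

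We have not obtained rates of convergence, and the function $\tau_0$ in Theorem~\ref{thm:stable} is not explicit. The boundary cases $\alpha\beta=2$ and $r(2\beta-1)=1$, and multivariate expectiles, are not treated here.

\appendix
\section*{Appendix}

The substitution $(X,\theta,\tau)\mapsto(-X,-\theta,1-\tau)$ preserves the recursion, so we assume $\tau\ge1/2$ when convenient. We also pass to subsequences freely. With $u=\theta_\tau^*$ and $p=\Prob(X_0>u)$, we have
\begin{equation}\label{eq:split}
\xi_t=(2\tau-1)U_t^++(1-\tau)U_t,\qquad A=1-\tau+(2\tau-1)p,
\end{equation}
the second identity holding when $u$ is not an atom.

\section{Proofs for the Reduction}\label{app:A}

Let $a_t(y)=(g(y-U_t)-g(-U_t))/y$, with $a_t(0)=a_t$. Then
\begin{equation}\label{eq:secant}
0\le a_t(y)\le1,\qquad|a_t(y)-a_t|\le\1(|U_t|\le|y|).
\end{equation}
The error satisfies $e_t=F_t(e_{t-1})$, where $F_t(y)=y+\gamma\xi_t-\gamma ya_t(y)$.

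\subsection{Proof of Lemma~\ref{lem:loc}}

We compare the error with the workload of a queue, in the manner of \citet{Loynes}. Since $F_t$ is nondecreasing and $1$-Lipschitz,
\[
F_t(z)-y\le(z-y)^++\gamma\xi_t-\gamma ya_t(y)\qquad\text{for all }z .
\]
Iterate from the value $0$ at time $-m$ and let $m\to\infty$. This gives
\begin{equation}\label{eq:loynes}
e_0^\circ-y\le\sup_{n\ge0}\ \gamma\sum_{0\le j<n}\big(\xi_{-j}-ya_{-j}(y)\big).
\end{equation}
For $i\ge0$ put
\[
V_i=\gamma\max_{l\le N}\Big|\sum_{0\le j<l}\xi_{-iN-j}\Big|,\qquad W_i=\Big(1-\gamma\sum_{0\le j<N}a_{-iN-j}(y)\Big)^+ .
\]
If $lN\le n<(l+1)N$, the $n$th term of the supremum in \eqref{eq:loynes} is at most
\[
\sum_{i\le l}V_i-y\sum_{i<l}(1-W_i)\le y+\sum_{i\le l}(V_i+yW_i-y).
\]
Thus $e_0^\circ>2y$ forces some initial average of the stationary nonnegative sequence $V_i/y+W_i$ to exceed $1$. By the maximal ergodic inequality, $\Prob(e_0^\circ>2y)\le\E V_0/y+\E W_0$. Here $\E V_0\le2\gamma\E S_N^*$. Since $1\le\gamma NA\le2$, \eqref{eq:secant} gives
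\[
\E W_0\le\gamma\E\Big|\sum_{t=1}^N(a_t-A)\Big|+\frac2A\Prob(|U_0|\le y).
\]
The lower tail is bounded in the same way. \qed

\subsection{Proof of Theorem~\ref{thm:red}}

\paragraph{Step 1: Tightness on windows.}
Cutting the sum into blocks of length $k$, (R2) gives $\gamma\E|\sum_{t=1}^N(a_t-A)|\to0$. Lemma~\ref{lem:loc} with $y=Ms$ now shows that $e_0^\circ=O_P(s)$. Summation by parts on blocks of length $N$ gives $\E|L_0|\le2\gamma\E S_N^*\sum_iq^{iN}=O(s)$.

Put $\hat a_t=a_t(e_{t-1}^\circ)$ and $K_{i,t}=\prod_{j=i+1}^t(1-\gamma\hat a_j)$, so that $e_t^\circ=K_{0,t}e_0^\circ+\gamma\sum_{i=1}^tK_{i,t}\xi_i$. The weights lie in $[0,1]$ and increase with $i$. Summation by parts, used for such weights by \citet{LZW}, gives $|e_t^\circ|\le|e_0^\circ|+2\gamma S_t^*$. Hence
\begin{equation}\label{eq:window}
\max_{0\le t\le m}|e_t^\circ|=O_P(s)\qquad\text{whenever }m=O(N).
\end{equation}

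\paragraph{Step 2: Averaging the slopes.}
Fix $T>0$ and let $m=k\lceil T/(kh)\rceil$. The stationary difference $d_t=e_t^\circ-L_t$ satisfies $d_t=qd_{t-1}+\gamma(A-\hat a_t)e_{t-1}^\circ$. With $z_t=q^{m-t}e_{t-1}^\circ$,
\begin{equation}\label{eq:d}
d_m=q^md_0+\gamma\sum_{t=1}^m(a_t-\hat a_t)z_t+\gamma\sum_{t=1}^m(A-a_t)z_t .
\end{equation}
Fix $M$ and work on the event $E=\{\max_{0\le t\le m}|e_t^\circ|\le Ms\}$. The middle term is bounded by $Ms\gamma\sum_{t\le m}\1(|U_t|\le Ms)$, whose mean is $o(s)$ by (R3).

For the last term, consider a block $I=\{i+1,\ldots,i+k\}$. Put $\Delta_I=\gamma|\sum_{t\in I}(a_t-A)|$ and $O_I=\max_{t\in I}|z_t-z_{i+1}|$. On $E$ we have $O_I\le2Ms$, and the recursion gives
\[
O_I\le Mskh+\gamma\max_{j\le k}|S_{i+j}-S_i|+Ms\gamma\sum_{t\in I}\big(a_t+\1(|U_t|\le Ms)\big).
\]
So $\E[O_I\1_E]=o(s)$ and $\E\Delta_I=o(kh)$, uniformly in $I$. Since $\gamma\sum_{t\in I}(A+a_t)\le2kh+\Delta_I$, on $E$ we get
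\[
\Big|\gamma\sum_{t\in I}(A-a_t)z_t\Big|\le Ms\Delta_I+O_I(2kh+\Delta_I)\le3Ms\Delta_I+2khO_I .
\]
There are $O(1/(kh))$ blocks, so the last term of \eqref{eq:d} has mean absolute value $o(s)$ on $E$.

\paragraph{Step 3: Conclusion.}
By \eqref{eq:window}, $\limsup\Prob(E^c)\to0$ as $M\to\infty$. Therefore $|d_m|\le e^{-T}|d_0|+o_P(s)$. Now $d_m$ and $d_0$ have the same law, $d_0=O_P(s)$, and $T$ is arbitrary. Hence $d_0=o_P(s)$. \qed

\subsection{Proofs of Proposition~\ref{prop:burn} and Corollary~\ref{cor:erg}}

Let $\tilde a_t$ be the secant slope of $g(\cdot-U_t)$ between $e_{t-1}$ and $e_{t-1}^\circ$, with $\tilde a_t=a_t$ if these coincide. Then
\begin{equation}\label{eq:prod}
e_n-e_n^\circ=(e_0-e_0^\circ)\prod_{t=1}^n(1-\gamma\tilde a_t).
\end{equation}
Suppose $nh\to\infty$. We claim that $\gamma\sum_{t\le n}\tilde a_t\ge nh(1-o_P(1))$. This is trivial for $\tau=1/2$.

In case (i), take $\tau>1/2$ and $e_0\le0$. Then \eqref{eq:prod} gives $e_t\le e_t^\circ+|e_0^\circ|$. We have $\tilde a_t\ge a_t$ if $U_t<0$, and also if $U_t>\max(0,e_{t-1},e_{t-1}^\circ)$. Hence
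\[
\tilde a_t\ge a_t-\1\big(|U_t|\le|e_{t-1}^\circ|+|e_0^\circ|\big).
\]
By \eqref{eq:window}, (R2), (R3) and stationarity, $(1-\gamma\sum_{t\in I}\tilde a_t)^+\to0$ in probability, uniformly over blocks $I$ of length $N$. This variable is bounded, so its mean also tends to zero uniformly. Summing over $\lfloor n/N\rfloor\sim nh$ blocks proves the claim.

In case (ii), $|e_t|\le|e_t^\circ|+e^{-\gamma\underline\tau t}|e_0-e_0^\circ|$ tends to zero in probability uniformly over $t\ge\epsilon n$, for each $\epsilon>0$. So $\E|\tilde a_t-a_t|\to0$ uniformly over such $t$. Together with (R2), this gives the stronger statement $\gamma\sum_{t\le n}\tilde a_t=nh(1+o_P(1))$.

Under \eqref{eq:burn}, the claim yields $|e_n-e_n^\circ|/s\le(e^{nh/\nu}+O_P(1))e^{-nh(1-o_P(1))}=o_P(1)$. Theorem~\ref{thm:red} gives the first assertion. In case (ii) the product in \eqref{eq:prod} equals $e^{-nh(1+o_P(1))}$, which gives the converse.

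For the corollary, choose $k\to\infty$ with $k\gamma=o(s)$. Then $\gamma\E S_k^*\le\gamma k\|\xi_0\|_1=o(s)$. The ergodic theorem gives (R2). The absence of an atom gives (R3) and (ii). \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $\tau\ge1/2$, so that $u\ge\E X_0$ and $p\le2A$. We first record that, for any $X_0\in L^2$,
\begin{equation}\label{eq:basic}
\|\xi_0\|_1\le3Ab,\qquad\|\xi_0^-\|_2\lesssim\|\xi_0\|_1,\qquad\text{and, under (T1),}\quad\|\xi_0\|_1\gtrsim Ab .
\end{equation}
The first bound follows from $\|\xi_0\|_1=2\E\xi_0^+\le2\sigma\sqrt p$. The second follows from $\|U_0^-\|_2\le u-\E X_0+\|X_0-\E X_0\|_2$ and $\E U_0^-\ge\max(u-\E X_0,\E(X_0-\E X_0)^-)$. The third follows from $\sigma^2/2\le Mb\|\xi_0\|_1$ for a large fixed $M$.

On a compact set of levels, $\theta_\tau^*$ is continuous and $A\asymp\sigma\asymp b\asymp1$. Then (T1) is immediate. Condition (T2) follows by taking a convergent subsequence of levels.

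It remains to let $\tau\uparrow1$, so that $u$ tends to the upper endpoint of the support. We use the following facts about the max-domain of attraction with index $\rho$ \citep[Theorems~1.1.6, 1.2.5 and~B.2.18]{dHF}. There is a scale $f(u)$, regularly varying as a function of $1/p$, such that
\begin{equation}\label{eq:mda}
\Prob(X_0>u+xf(u))/p\to(1+\rho x)^{-1/\rho}\qquad\text{whenever }1+\rho x>0 .
\end{equation}
It satisfies $f(u)\lesssim u-\E X_0$. Given $U_0>0$, the variable $U_0/f(u)$ has bounded moments of each order below $1/\rho^+$, which exceeds $2$.

Thus $\E U_0^+\asymp pf(u)$ and $\E(U_0^+)^2\asymp pf(u)^2$. The expectile equation $(1-\tau)\E U_0^-=\tau\E U_0^+$ gives $1-\tau\lesssim p$. By \eqref{eq:basic}, $\|\xi_0^-\|_2\lesssim pf(u)$. Therefore
\begin{equation}\label{eq:orders}
A\asymp p,\qquad\sigma^2\asymp pf(u)^2,\qquad b\asymp f(u),\qquad\|\xi_0^-\|_2=o(\sigma).
\end{equation}
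The moment bound now gives (T1), and \eqref{eq:mda} gives (T2). Regular variation of $f(u)$ in $1/p$ gives $\sigma\gtrsim A^K$. \qed

\section{Proofs for Short-Memory Processes}\label{app:B}

\subsection{A transfer result for both memory regimes}

Let $\pi_t>0$ be regularly varying with index $H-3/2$, where $1/2<H<1$, and put $v(n)=n^{3/2}\pi_n$.

\begin{lemma}\label{lem:max}
Let $\zeta_t$ be a centered $L^2$ Bernoulli shift with $\|P_0\zeta_i\|_2\le x_i+y\pi_i$, where $x_i,y\ge0$. Then
\[
\Big\|\max_{j\le n}\Big|\sum_{t=1}^j\zeta_t\Big|\Big\|_2\lesssim\sqrt n\sum_ix_i+yv(n),\qquad
\Big\|\sum_{j\ge0}q^j\zeta_{-j}\Big\|_2\lesssim\sqrt N\sum_ix_i+yv(N).
\]
\end{lemma}

\begin{proof}
Write $\zeta_t=\sum_{i\ge0}P_{t-i}\zeta_t$. Split the $i$th term into two deterministic multiples of itself, with norms at most $x_i$ and $y\pi_i$. For fixed $i$, each part is a martingale difference sequence in $t$. Apply Doob's inequality to all first parts, and to the second parts with $i<n$. For the second parts with $i\ge n$, use orthogonality in $i$ and the triangle inequality in $t$. The result is
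\[
2\sqrt n\sum_ix_i+2y\sqrt n\sum_{i<n}\pi_i+yn\Big(\sum_{i\ge n}\pi_i^2\Big)^{1/2}.
\]
Karamata's theorem gives the first bound. The second follows by summation by parts on blocks of length $N$.
\end{proof}

Let $Y_t$ be a fixed centered $L^2$ Bernoulli shift with $\|P_0Y_t\|_2\lesssim\pi_t$, and let $\lambda=\lambda_\tau$ be real. The term $\lambda Y_t$ is the long-memory part of the score; under short memory we take $\lambda=0$. For fixed $m$, put $D_t=\sum_{i=0}^mP_t\xi_{t+i}$. We use two conditions.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item There are nonnegative sequences with $\sum_t\delta_t<\infty$ and $\eta_t\to0$ such that, on $\T$,
\[
\|P_0(\xi_t-\lambda Y_t)\|_2\le\delta_t\sigma+\eta_t|\lambda|\pi_t,\qquad|\lambda|\le C_\epsilon A^{1-\epsilon}b\quad\text{for every }\epsilon>0 .
\]
\item For $V_t=a_t/A$, and for $V_t=D_t^2/\sigma^2$ with any fixed $m$,
\[
\lim_{M\to\infty}\sup_{\tau\in\T}\sup_{t\ge M/A}\|\E[V_t\mid\F_0]-\E V_0\|_1=0 .
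\]
\end{enumerate}
The second bound in (C1) gives $|\lambda|\lesssim\sigma$, so the first only needs checking for large $t$. Put
\[
\bar s=s_1+\gamma|\lambda|v(N),\qquad L^Y=\gamma\lambda\sum_{j\ge0}q^jY_{-j},\qquad\B_h(x)=\sqrt h\sum_{0\le j<x/h}\varepsilon_{-j}.
\]

\begin{proposition}\label{prop:transfer}
Suppose Assumption~\ref{ass:tail}, (C1) and (C2) hold.
\begin{enumerate}[label=(\roman*)]
\item If $n$ is a burn-in for a scale comparable to $\bar s$, then $\theta_n-\theta_\tau^*=L_n+o_P(\bar s)$.
\item If $s_1=o(\bar s)$, then $\|L_0-L^Y\|_2=o(\bar s)$.
\item Suppose that $\lambda=0$ or $A\to0$, and that $\Corr(\xi_0,\xi_j)\to\rho_j$ for each $j$. Then $\sum_{j\in\mathbb Z}|\rho_j|\le(\sum_t\delta_t)^2$. Put $\chi=\sum_{j\in\mathbb Z}\rho_j$. Along a subsequence there are variables $W_\gamma$ with
\[
\|L_0-L^Y-s_1W_\gamma\|_2=o(\bar s),\qquad W_\gamma\Rightarrow\N(0,\chi),\qquad\E W_\gamma^2\to\chi .
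\]
\item If $A\to0$ in (iii), then $\chi\ge1$. If also $\E\varepsilon_0=0$ and $\E\varepsilon_0^2=1$, then $W_\gamma$ is asymptotically independent of, and uncorrelated with, any finite set of values of $\B_h$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: A law of large numbers.}
Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:Sn}
\|S_n^*\|_2\lesssim\sigma\sqrt n+|\lambda|v(n).
\end{equation}
Let $l=\lceil1/A\rceil$. Since $H<1$, (C1) and \eqref{eq:Sn} give $\|S_l\|_2\lesssim b$. From $|\xi_t|=\xi_t+2\xi_t^-$ and \eqref{eq:basic},
\begin{equation}\label{eq:abs}
\Big\|\sum_{t=1}^l|\xi_t|\Big\|_2\lesssim b .
\end{equation}
Let $V_t$ be as in (C2). We claim that, for each $\epsilon>0$, the block average $l^{-1}\sum_{t=1}^lV_t$ is the sum of a term with $L^1$ norm at most $\epsilon$ and a term with $L^2$ norm at most $C_\epsilon$. As $V_t\ge0$, it suffices to find an upper bound of this form. For $V_t=a_t/A$, use (T2), \eqref{eq:abs} and
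\[
a_t\le\1(|U_t|\le\eta b)+|\xi_t|/(\eta b).
\]
For $V_t=D_t^2/\sigma^2$, use $l\sigma^2\ge b^2$ and
\[
D_t^2\le C_m\sum_{i=0}^m\big(\E[\xi_{t+i}^2\mid\F_t]+\E[\xi_{t+i}^2\mid\F_{t-1}]\big),\qquad\xi^2\le\xi^2\1(|\xi|>Mb)+Mb|\xi| .
\]
The first part of $\xi^2$ is handled by (T1). The second is handled by \eqref{eq:abs} and the dual Doob inequality, $\|\sum_t\E[\zeta_t\mid\F_t]\|_2\le2\|\sum_t\zeta_t\|_2$ for $\zeta_t\ge0$. This proves the claim.

We now use the mixingale argument of \citet{Andrews}. Telescope each centered block average over the filtration $(\F_{jl})_j$ into $K+1$ martingale differences and a remainder. By (C2), the remainder has small $L^1$ norm when $K$ is large. By the claim, the average of each martingale difference sequence over $n'$ blocks has $L^1$ norm at most $2\epsilon+C_\epsilon/\sqrt{n'}$. Hence
\begin{equation}\label{eq:lln}
\E\Big|k^{-1}\sum_{t=1}^kV_t-\E V_0\Big|\to0\qquad\text{whenever }kA\to\infty .
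\end{equation}

\textbf{Step 2: Proof of (i).}
Take $k=\lceil1/(A\sqrt\gamma)\rceil$. Then \eqref{eq:Sn} gives (R1) with $s=\bar s$, and \eqref{eq:lln} gives (R2). Since $1/A\le N$, we have $\gamma|\lambda|v(N)\lesssim bN^{\epsilon-1}v(N)=o(b)$ for small $\epsilon$. So $\bar s=o(b)$, and (T2) gives (R3).

If case (i) of Proposition~\ref{prop:burn} fails along a subsequence, then $\theta_\tau^*$ lies between $\E X_0$ and $\theta_0$. By our convention on $\theta_0$, the levels then stay in a compact subset of $(0,1)$. There $b\asymp1$, and (T2) gives case (ii).

\textbf{Step 3: Martingale approximation.}
Write $\zeta_t=\xi_t-\lambda Y_t$ as
\[
\zeta_t=\sum_{i=0}^mP_{t-i}\xi_t-\lambda\sum_{i=0}^mP_{t-i}Y_t+\E[\zeta_t\mid\F_{t-m-1}],
\]
and apply the filter with weights $\gamma q^j$. By Lemma~\ref{lem:max}, the third term contributes at most $C\bar s(\sum_{i>m}\delta_i+\sup_{i>m}\eta_i)$ in $L^2$. The second contributes at most $C_m\gamma|\lambda|\sqrt N=o(\bar s)$, since $H>1/2$. In the first, replace $P_{t-i}\xi_t$ by $P_t\xi_{t+i}$. By orthogonality this costs at most $C_m\gamma\sigma=o(s_1)$. With $W_{\gamma,m}=\sqrt{2h}\sum_{j\ge0}q^jD_{-j}/\sigma$, we obtain
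\begin{equation}\label{eq:mart}
\lim_{m\to\infty}\limsup_{\gamma\downarrow0}\|L_0-L^Y-s_1W_{\gamma,m}\|_2/\bar s=0 .
\end{equation}
Since $\|W_{\gamma,m}\|_2\le C_m$, this proves (ii).

\textbf{Step 4: The martingale limit.}
Pass to a subsequence on which $\E D_0^2/\sigma^2\to\chi_m$ for every $m$. Then $\E W_{\gamma,m}^2\to\chi_m$. By (T1), $D_0$ is the sum of a variable bounded by $C_mMb$ and a variable whose $L^2$ norm is an arbitrarily small multiple of $\sigma$. Since $\sigma/\sqrt h=b/\sqrt\gamma$, the Lindeberg condition holds. The weights $q^{2j}$ vary by a factor $1+o(1)$ on blocks of length $k$, so \eqref{eq:lln} gives
\[
2h\sum_{j\ge0}q^{2j}D_{-j}^2/\sigma^2\to\chi_m\qquad\text{in }L^1 .
\]
These are the two hypotheses of the martingale central limit theorem \citep{McLeish}, and the terms with $j>N^2$ are negligible. Thus $W_{\gamma,m}\Rightarrow\N(0,\chi_m)$.

If $A\to0$, then $\|D_0\|_1/\sigma\to0$ by \eqref{eq:basic}. Truncating $\varepsilon_0$ shows that $\E|D_0\varepsilon_0|/\sigma\to0$. So the covariation of $W_{\gamma,m}$ with $\B_h(x)$ tends to zero in $L^1$. The same theorem, applied to linear combinations, gives asymptotic independence.

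\textbf{Step 5: The variance.}
In (iii) we have $\lambda/\sigma\to0$, so $\|P_0\xi_i\|_2/\sigma\le\delta_i+o(1)\pi_i$, where $\sum_i\pi_i^2<\infty$. Also,
\[
\Cov(\xi_0,\xi_j)=\sum_{i\ge0}\E[P_0\xi_i\,P_0\xi_{i+|j|}],\qquad\E D_0^2=\sum_{i,i'\le m}\E[P_0\xi_i\,P_0\xi_{i'}].
\]
Hence $|\rho_j|\le\sum_i\delta_i\delta_{i+|j|}$ and $|\chi_m-\sum_{|j|\le m}\rho_j|\le2\sum_i\delta_i\sum_{i>m}\delta_i$. So $\chi_m\to\chi$. Let $W_\gamma=W_{\gamma,m}$ with $m\to\infty$ sufficiently slowly. Then \eqref{eq:mart} and Step~4 give (iii) and the second part of (iv).

Finally, $\E\xi_0\xi_j\ge-2\sigma\|\xi_0^-\|_2\ge-C\sqrt A\,\sigma^2$ by \eqref{eq:basic}. If $A\to0$, all $\rho_j$ are therefore nonnegative, and $\chi\ge\rho_0=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}\label{app:short}

Condition (S1) is (C1) with $\lambda=0$. We show that (S2) and (T2) imply (C2). Since $V_t^\dagger$ is independent of $\F_0$, it suffices to bound $\|V_t-V_t^\dagger\|_1$. For $V_t=D_t^2/\sigma^2$, use $\|D_t-D_t^\dagger\|_2\le2\sum_{i\le m}\|\xi_{t+i}-\xi_{t+i}^\dagger\|_2$ and the Cauchy--Schwarz inequality. For the slopes, suppose $a_t\ne a_t^\dagger$ and $|U_t|,|U_t^\dagger|>\eta b$. Then $U_t$ and $U_t^\dagger$ have opposite signs, so $|\xi_t-\xi_t^\dagger|\ge\eta b$. Therefore
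\[
\frac{\E|a_t-a_t^\dagger|}{A}\le\frac{2\Prob(|U_0|\le\eta b)}{A}+\frac{\|\xi_t-\xi_t^\dagger\|_2^2}{\eta^2\sigma^2},
\]
which gives (C2). Now apply Proposition~\ref{prop:transfer}(i), (iii) and (iv). By (S1) and dominated convergence, $\sum_j\rho_j=\lim\Omega_\tau/\sigma^2$. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

The first model in (i) has a normal marginal. In the second, $|X_t|$ has the transition law of the modulus of the first. So $X_0$ has the law of $\varrho|X'|+\varepsilon_0$, with $X'$ normal and independent of $\varepsilon_0$. This law is skew-normal, and both of its tails lie in the Gumbel domain. In (ii), $\Prob(\Sigma_0>x)$ and $\Prob(\pm X_0>x)$ are asymptotic to positive multiples of $x^{-\alpha}$, where $\alpha>2$ solves $\E(\alpha_1\varepsilon_0^2+\beta_1)^{\alpha/2}=1$ \citep{MSta}. Lemma~\ref{lem:tail} thus applies in all cases. In all cases $\|X_t-X_t^\dagger\|_2$ decays geometrically, by contraction in (i) and by \eqref{eq:garch} in (ii). Since $\sigma\gtrsim A^K$, (S2) follows. It remains to check (S1).

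(i) Let $Q$ be the transition operator. For Lipschitz $\phi$ we have $|(Q\phi)'|\le|\varrho|Q|\phi'|$. Gaussian integration by parts also gives $|(Q\phi)'|^2\le\varrho^2Q\phi^2$. The Gaussian Poincar\'e inequality in the innovations gives $\Var\phi(X_0)\le(1-\varrho^2)^{-1}\E\phi'(X_0)^2$. Applying it to $Q^t\phi$, where $\phi(X_t)=\xi_t$, yields $\|\E[\xi_t\mid\F_0]\|_2^2\le\varrho^{2t}\sigma^2/(1-\varrho^2)$.

(ii) Let $\Pi_t=\prod_{j=1}^{t-1}(\alpha_1\varepsilon_j^2+\beta_1)$. Then $\Sigma_t^2-\Pi_t\Sigma_1^2$ is a nonnegative function of $\varepsilon_1,\ldots,\varepsilon_{t-1}$, so $|\Sigma_t-\Sigma_t^\dagger|\le\Pi_t^{1/2}|\Sigma_1-\Sigma_1^\dagger|$. Also, $\Sigma_1\ge\sqrt\omega$ is $\F_0$-measurable. For $1\le d<\alpha$ there is thus $\varrho<1$ with
\begin{equation}\label{eq:garch}
\E[|X_t-X_t^\dagger|^d\mid\F_0]\lesssim\varrho^{dt}\Sigma_1^d,\qquad\E[(|X_t|+|X_t^\dagger|)^d\mid\F_0]\lesssim\Sigma_1^d .
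\end{equation}
For $u>0$ we have $|(x-u)^+-(x'-u)^+|\le u^{1-d}|x-x'|(|x|+|x'|)^{d-1}$. Since $\E[X_t\mid\F_0]=0$ for $t\ge1$, H\"older's inequality and \eqref{eq:split} give $|\E[\xi_t\mid\F_0]|\lesssim\varrho^tu^{1-d}\Sigma_1^d$. For $0\le u\le1$ take $d=1$. For $u\ge1$, combine $d=1$ with some $d\in(\alpha/2,\alpha)$:
\[
\|\E[\xi_t\mid\F_0]\|_2\lesssim\varrho^tu\,\big\|\min(\Sigma_1/u,(\Sigma_1/u)^d)\big\|_2\lesssim\varrho^tu^{1-\alpha/2}\asymp\varrho^t\sigma .
\]
This proves (S1). \qed

\section{Proofs for Long-Memory Processes}\label{app:C}

Put $w_t=\sum_{j\ge t}c_j^2\asymp\varsigma(1/t)^2$. We use Proposition~\ref{prop:transfer} with $Y_t=Z_t$ and $r=1$ in the linear case, and with $Y_t=\He_r(Z_t)$ in the Gaussian case. In both, $\pi_t\sim t^{-1/2}\varsigma(1/t)^r\asymp|c_t|w_t^{(r-1)/2}$ for large $t$, and $H=1-r(\beta-1/2)$. Then
\[
L^Y=\frac\lambda A\,\varsigma(h)^r\,\Y_{r,h},\qquad\Y_{r,h}=h\,\varsigma(h)^{-r}\sum_{j\ge0}q^jY_{-j},\qquad\bar s\asymp s_1+\frac{|\lambda|}A\varsigma(h)^r .
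\]

\begin{lemma}\label{lem:hermite}
Let $r(2\beta-1)<1$ and $\epsilon>0$. There is a polynomial $Q$ in finitely many values of a path, linear if $r=1$, such that $\|\Y_r-Q(\B)\|_2\le\epsilon$ and $\limsup_{h\to0}\|\Y_{r,h}-Q(\B_h)\|_2\le\epsilon$. In particular, $\Y_{r,h}\Rightarrow\Y_r$ and the variances converge.
\end{lemma}

\begin{proof}
This is the usual kernel argument for non-central limits. Set $c_j=0$ for $j<0$ and
\[
\varphi_h(x_1,\ldots,x_r)=\int_0^\infty q^{\lfloor v/h\rfloor}\prod_{i=1}^r\frac{c_{\lfloor x_i/h\rfloor-\lfloor v/h\rfloor}}{h^\beta\ell(1/h)}\,dv .
\]
The integrand converges almost everywhere to that of $\varphi$. By Potter's bounds it is dominated by $Ce^{-v}\prod_i\psi(x_i-v)$, where $\psi(y)=\max(|y|^{-\beta-\delta},|y|^{-\beta+\delta})$ and $\delta>0$ is small. We have $\psi*\psi(y)\lesssim1+|y|^{1-2\beta-2\delta}$ and $r(2\beta-1+2\delta)<1$. So the dominating kernel is in $L^2(\R_+^r)$, and $\varphi_h\to\varphi$ in $L^2$.

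In the Gaussian case, realize $\varepsilon_{-j}$ as $h^{-1/2}(\B((j+1)h)-\B(jh))$. Then $\Y_{r,h}=I_r(\varphi_h)$. For $r=1$ and general innovations, $\Y_{1,h}=\sqrt h\sum_j\varphi_h(jh)\varepsilon_{-j}$, and the same isometry holds. Approximating $\varphi$ by a step function that vanishes on the diagonals gives $Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

A convergent series of independent variables has an atom only if the product of the largest atoms of its terms is positive \citep{Levy}. So $X_0$ has no atoms. For tail index $\alpha>2$, \citet[Lemma~A.3]{MSam} and Potter's bounds give
\begin{equation}\label{eq:ms}
\Prob(X_0>x)\sim\sum_j\Prob(c_j\varepsilon_0>x)\sim C\,\Prob(|\varepsilon_0|>x),\qquad C>0,
\end{equation}
and likewise for $-X_0$. By Lemma~\ref{lem:tail}, Assumption~\ref{ass:tail} holds in all three cases. We verify (C1) and (C2) with $\lambda=A$. For case (b), after rescaling, this is done in Appendix~\ref{app:nonlinear}, because $J_1=A$ when $G(z)=z$.

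\paragraph{Step 1: A projection bound.}
We use the conditioning device of \citet{HH}. Let $R_t=\sum_{j\ge t}c_j\varepsilon_{t-j}$, $R_t'=R_t-c_t\varepsilon_0$ and $X_t'=X_t-R_t$. By \eqref{eq:split}, $\xi_t-AX_t$ equals $(2\tau-1)((X_t-u)^+-pX_t)$ up to a constant. The conditional mean of $(X_t-u)^+-pX_t$ given $\F_0$ is $K(R_t)$, where $K(x)=\E(X_t'+x-u)^+-px$. Its derivative is $K'(x)=\Prob(X_t'+x>u)-p$. Put $\Delta_t(y)=\sup_{|x|\le y}|K'(x)|\le1$ and $T_t=|R_t'|+|c_t\varepsilon_0|$. Since $K(R_t')$ is $\F_{-1}$-measurable,
\begin{equation}\label{eq:proj}
\|P_0(\xi_t-AX_t)\|_2\le\|K(R_t)-K(R_t')\|_2\le|c_t|\,\|\varepsilon_0\Delta_t(T_t)\|_2 .
\end{equation}

\paragraph{Step 2: Case (a).}
The distribution function of $X_t'$ converges uniformly to the uniformly continuous one of $X_0$, and $T_t\to0$ in probability. Hence $\sup_u\Delta_t(T_t)\to0$ in probability. By dominated convergence, \eqref{eq:proj} is $o(|c_t|)$ uniformly in $\tau$. Since $A\asymp b\asymp1$, (C1) holds. Condition (S2) is automatic, and it implies (C2) by Appendix~\ref{app:short}.

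\paragraph{Step 3: Case (c).}
By Step~2 we may assume $u\ge1$. Then $A\asymp p$, $b\asymp u$ and $\sigma^2\asymp u^2p$, by \eqref{eq:orders}. In particular $|\lambda|\lesssim Ab$. Choose $\alpha'\in(2/\beta,\alpha)$ and $0<\delta<\min(1,\alpha'\beta-2)$. The inequality of \citet{FN} gives, for $x>0$ and $k\ge1$,
\[
\Prob(|R_t|>x)\le\sum_{j\ge t}\Prob(|c_j\varepsilon_0|>x/k)+2(ekw_t/x^2)^k .
\]
Take $x=\epsilon u$ and $k$ large. By Potter's bounds the $j$th term is at most $C_\epsilon|c_j|^{\alpha'}p$. Thus, for all $u,t\ge1$,
\begin{equation}\label{eq:fn}
\Prob(|R_t|>\epsilon u)\le C_\epsilon t^{-1-\delta}p,\qquad\E[R_t^2\1(|R_t|>\epsilon u)]\le C_\epsilon t^{-1-\delta}\sigma^2,
\end{equation}
where the second bound follows by integrating the first. Let
\[
\omega(\epsilon)=\sup_{u\ge1}\frac{\Prob(|X_0-u|\le2\epsilon u)}{\Prob(X_0>u)}.
\]
By continuity and regular variation, $\omega(\epsilon)\to0$ as $\epsilon\to0$. By \eqref{eq:fn}, $\Delta_t(\epsilon u)\le(\omega(\epsilon)+C_\epsilon/t)p$. Next, $R_t'$ is independent of $\varepsilon_0$ and has the law of $R_{t+1}$. By Karamata's theorem and Potter's bounds,
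\begin{align*}
c_t^2\,\E[\varepsilon_0^2\1(T_t>\epsilon u)]&\le c_t^2\,\Prob(|R_t'|>\epsilon u/2)+\E[c_t^2\varepsilon_0^2\1(|c_t\varepsilon_0|>\epsilon u/2)]\\
&\le C_\epsilon\big(c_t^2t^{-1-\delta}+|c_t|^{\alpha'}\big)u^2p\le C_\epsilon t^{-2-\delta}\sigma^2 .
\end{align*}
So \eqref{eq:proj} is at most $(\omega(\epsilon)+C_\epsilon/t)p|c_t|+C_\epsilon t^{-1-\delta/2}\sigma$. Let $\epsilon=\epsilon_t\to0$ so slowly that $C_{\epsilon_t}\le t^{\delta/4}$ for large $t$. This gives (C1).

For (S2), note that
\[
|(X_t-u)^+-(X_t'-u)^+|\le\epsilon u\1(X_t>(1-\epsilon)u)+|R_t|\1(|R_t|>\epsilon u).
\]
The coupling does not change $X_t'$, and $1-\tau\lesssim\sigma$. So \eqref{eq:split} and \eqref{eq:fn} give $\|\xi_t-\xi_t^\dagger\|_2/\sigma\lesssim\epsilon+C_\epsilon t^{-1/2}+\sqrt{w_t}$ for $\epsilon\le1/2$. Thus (S2), and hence (C2), holds.

\paragraph{Step 4: The limit.}
If $A$ stays bounded below, the levels stay in a compact set and $s_1=o(\varsigma(h))$. Proposition~\ref{prop:transfer}(ii) and Lemma~\ref{lem:hermite} give $L_0/s\Rightarrow\N(0,1)$ and $s^2\sim\varsigma(h)^2\Var\Y_1$. If $A\to0$, parts (iii) and (iv) and Lemma~\ref{lem:hermite} show that $W_\gamma$ and $\Y_{1,h}$ converge jointly, with their second moments, to independent normal variables. Again $L_0/s\Rightarrow\N(0,1)$, and now $s^2\sim\chi s_1^2+\varsigma(h)^2\Var\Y_1$ with $1\le\chi\le C$. In case (b), $\chi=1$ by Appendix~\ref{app:nonlinear}. In either situation $s\asymp\bar s$, and Proposition~\ref{prop:transfer}(i) completes the proof. \qed

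\subsection{Proof of Theorem~\ref{thm:stable}}

Put $\kappa=\alpha\beta\in(1,2)$. In Steps 1--3 we fix $\gamma$ and let $\tau\uparrow1$; constants do not depend on $\gamma$. The expectile equation and Karamata's theorem give $A/p\to\alpha/(\alpha-1)$. By \eqref{eq:ms}, $A^{-1}\Prob(\varepsilon_0/u\in\cdot)$ converges away from the origin to a measure $\mu$ whose two tails are positive multiples of $x^{-\alpha}$.

\paragraph{Step 1: One large innovation.}
Let $n_x=\sum_j\1(c_j\varepsilon_{-j}>x)$. For each $j$ with $c_j\ne0$, regular variation gives $\Prob(X_0>x\mid c_j\varepsilon_{-j}>x)\to1$ as $x\to\infty$. Two given terms both exceed $x$ with probability $o(\Prob(X_0>x))$. With \eqref{eq:ms}, this gives $\Prob(X_0>x,n_x\ge1)\sim\Prob(X_0>x)\sim\E n_x$. Hence $\E|\1(X_0>x)-n_x|=o(\Prob(X_0>x))$. Use this at $x=u$, and also integrate it over $x>u$. With a bar denoting centering, \eqref{eq:split} gives
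\begin{equation}\label{eq:jump}
a_t-A=\sum_j\overline{\1(c_j\varepsilon_{t-j}>u)}+o_{L^1}(A),\qquad\frac{\xi_t}u=\sum_j\overline{(c_j\varepsilon_{t-j}/u-1)^+}+o_{L^1}(A).
\end{equation}
Let $z_j$ be the $j$th uncentered summand in either sum. Then $\E z_j\lesssim c_j^2A$ by Potter's bounds. Moreover, $\E z_j/A$ and $\E z_j^2/A$ have limits that are $O(|c_j|^\alpha)$.

\paragraph{Step 2: Moment bounds.}
Let $m=\lceil x/A\rceil$ with $x\ge1$. For fixed $j$, the summands in \eqref{eq:jump} are i.i.d.\ in $t$. Their maximal partial sum up to time $m$ has mean at most $2\min(m\E z_j,(m\E z_j^2)^{1/2})$. By dominated convergence,
\begin{equation}\label{eq:stablemom}
\limsup_{\tau\uparrow1}\Big(\frac{\E S_m^*}u+\E\Big|\sum_{t=1}^m(a_t-A)\Big|\Big)\lesssim\sum_{j\ge1}\min\big(xj^{-\kappa},(xj^{-\kappa})^{1/2}\big)\lesssim x^{1/\kappa}.
\end{equation}

\paragraph{Step 3: The filter.}
Insert \eqref{eq:jump} into $L_0/u$, and shift the $j$th series by $j$ time steps. The shift costs at most $4(1-q^j)\E z_j/A$ in $L^1$. The total cost tends to zero by dominated convergence. Thus
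\[
\frac{L_0}u=\gamma\sum_{i\ge0}q^i\,\overline{\Psi(\varepsilon_{-i}/u)}+o_{L^1}(1),\qquad\Psi(x)=\sum_j(c_jx-1)^+ .
\]
The function $\Psi$ is continuous, vanishes near zero, and is $O(|x|^{1/\beta})$, where $1/\beta<\alpha$. Hence $A^{-1}\log\E\exp(\mathrm iz\overline{\Psi(\varepsilon_0/u)})$ is $O(|z|)$ on compact sets and converges locally uniformly to
\[
\psi(z)=\int\big(e^{\mathrm iz\Psi(x)}-1-\mathrm iz\Psi(x)\big)\,\mu(dx).
\]
By independence and a Riemann sum, the characteristic function of $L_0/s$ converges as $\tau\uparrow1$ to
\begin{equation}\label{eq:cf}
\exp\Big(\frac1\gamma\int_0^\infty\psi(z\gamma^{1/\kappa}e^{-v})\,dv\Big).
\end{equation}

\paragraph{Step 4: Small learning rates.}
We have $\Psi(x)\sim\frac\beta{1-\beta}(\ell x)^{1/\beta}$ as $x\to\infty$. As $x\to-\infty$, $\Psi(x)=O(|x|)$, because only finitely many $c_j$ are negative. So $\mu(\Psi>y)$ is asymptotic to a positive multiple of $y^{-\kappa}$. Consequently, for some $C_1>0$,
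\[
\psi(z)\sim\psi_0(z):=-C_1|z|^\kappa\big(1-\mathrm i\operatorname{sgn}(z)\tan(\pi\kappa/2)\big),\qquad z\to0 .
\]
As $\gamma\downarrow0$, \eqref{eq:cf} therefore tends to $\exp(\psi_0(z)/\kappa)$, which is the stated stable law.

Choose $\tau_0(\gamma)$ so that two things hold for all $\tau\ge\tau_0(\gamma)$. First, the law of $L_0/s$ is within L\'evy distance $\gamma$ of the law given by \eqref{eq:cf}. Second, \eqref{eq:stablemom} holds without the upper limit, with a doubled constant, for $x=1/\gamma$ and $x=1/\sqrt\gamma$. These values of $x$ correspond to $m=N$ and $m=k:=\lceil1/(A\sqrt\gamma)\rceil$, and they give (R1) and (R2). Since $s=o(u)$ and $u\asymp b$, (T2) gives (R3). Increasing $\tau_0$ if necessary, we have $\theta_0\le\theta_\tau^*$. Proposition~\ref{prop:burn}(i) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:nonlinear}}\label{app:nonlinear}

\paragraph{Step 1: Condition (C1).}
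Hermite polynomials have all moments. Splitting according to whether $|\He_k(Z_0)|\le B$ gives, for all $k$, $d$ and $B\ge1$,
\begin{equation}\label{eq:J}
|J_k|\le B\|\xi_0\|_1+C_{k,d}B^{-d}\sigma .
\end{equation}
With $B=A^{-\epsilon}$ and $d$ large, \eqref{eq:basic} yields $|J_k|\le C_{k,\epsilon}A^{1-\epsilon}b$. Also, $|J_r|\gtrsim Ab$ by \eqref{eq:rank} and \eqref{eq:basic}.

The variables $P_0\He_k(Z_t)$ are orthogonal in $k$, with squared norms $k!(w_t^k-w_{t+1}^k)\le k!\,kc_t^2w_t^{k-1}$. Moreover, $\sum_kk!J_k^2=\sigma^2$. If $r(2\beta-1)>1$, then $\|P_0\xi_t\|_2\lesssim|c_t|w_t^{(r-1)/2}\sigma$ for large $t$. This is summable, so (C1) holds with $\lambda=0$. If $r(2\beta-1)<1$, take $\lambda=J_r$. For fixed $K>r$ and large $t$,
\[
\|P_0(\xi_t-J_rY_t)\|_2\le C_K|c_t|\Big(w_t^{r/2}\max_{r<k\le K}|J_k|+w_t^{K/2}\sigma\Big).
\]
Apply \eqref{eq:J} with $B=w_t^{-1/4}$, and take $K$ and $d$ large. By \eqref{eq:rank}, the right side is $O(w_t^{1/4}|J_r|\pi_t+t^{-2}\sigma)$. This is (C1).

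\paragraph{Step 2: Condition (C2).}
Both choices of $V_t$ are measurable with respect to the Gaussian space $\mathcal H_t$ spanned by $\varepsilon_t$ and $\E[Z_{t+i}\mid\F_{t-1}]$, $0\le i\le m$. The Gram matrix of these variables does not depend on $t$. So, for $t\ge1$, the orthogonal projection of $\mathcal H_t$ onto the span of $(\varepsilon_j)_{j\le0}$ has norm $\vartheta_t\le C_m\sqrt{w_t}$.

Conditional expectation is the second quantization of this projection. By Nelson's theorem \citep[Chapter~5]{Janson}, the second quantization of an operator of norm at most $\sqrt\delta$ is a contraction from $L^{1+\delta}$ to $L^2$, for $0<\delta\le1$. Multiplying the operator by a scalar in $[0,1]$ multiplies the $k$th chaos by the $k$th power of that scalar. Therefore, if $\vartheta_t^2\le\delta$,
\begin{equation}\label{eq:hyper}
\|\E[V_t\mid\F_0]-\E V_0\|_2\le\vartheta_t\,\delta^{-1/2}\|V_0\|_{1+\delta}.
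\end{equation}
By (T1), replacing $\xi$ with $\xi\1(|\xi|\le M'b)$ in the definition of $D_t$ changes $D_t^2/\sigma^2$ by an arbitrarily small amount in $L^1$ when $M'$ is large. After this truncation, both choices satisfy $0\le V_0\le C/A$ and $\E V_0\le C$. So $\|V_0\|_{1+\delta}\le CA^{-\delta}\le Ct^\delta$ for $t\ge1/A$. Taking $\delta<\beta-1/2$ in \eqref{eq:hyper} gives (C2).

\paragraph{Step 3: The limit.}
If $r(2\beta-1)>1$, conclude as in Appendix~\ref{app:short}. Otherwise $L^Y=s_2\Y_{r,h}$ and $s\asymp\bar s$. If $A$ stays bounded below, then $s_1/|s_2|\lesssim\sqrt\gamma/\varsigma(h)^r\to0$. Proposition~\ref{prop:transfer}(i) and (ii) and Lemma~\ref{lem:hermite} then give the result.

If $A\to0$, then $J_k/\sigma\to0$ for each $k$, by Step~1. For $j\ne0$ we have $|\Corr(Z_0,Z_j)|<1$, so
\[
\Corr(\xi_0,\xi_j)=\sigma^{-2}\sum_kk!J_k^2\Corr(Z_0,Z_j)^k\to0 .
\]
Thus $\chi=1$. Proposition~\ref{prop:transfer}(iv) and Lemma~\ref{lem:hermite} give $(W_\gamma,\Y_{r,h})\Rightarrow(W,\Y_r)$ with independent components. Parts (i) and (iii) complete the proof. \qed

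\paragraph{The rank condition for monotone functions.}
Let $T=\He_r(Z_0)$ with $r\in\{1,2\}$, and suppose $\xi_0=\phi(T)$ with $\phi$ monotone, say nondecreasing. If $r=2$, then $J_1=0$ by symmetry. Let $F$ be the distribution function of $T$. Then $\xi_0=\int(\1(T>x)-\Prob(T>x))\,d\phi(x)$, so
\[
\|\xi_0\|_1\le2\int F(1-F)\,d\phi,\qquad r!J_r=\int F(1-F)\big(\E[T\mid T>x]-\E[T\mid T\le x]\big)\,d\phi(x).
\]
The difference of conditional means is at least $\min(\E[T\mid T>0],-\E[T\mid T\le0])>0$. This proves \eqref{eq:rank} on all of $(0,1)$.

\end{document}
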